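# Nonparametric Regression from Independent Sources on Regular Grids of Unequal Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Independent sources observe one Hölder regression function, each on its own grid $j/q$, with normal errors of known variance. Unequal grid sizes $q$ let the sources fill one another's gaps. For every smoothness and dimension, we find the order of the smallest minimax integrated squared error that sizes in a given range permit. Random sizes attain it when the variances are equal. For curves with bounded second derivative and at most $n$ points per source, no number of sources brings the error below order $n^{-5}$. For such curves, $K$ distinct sizes of order $n$ with equal, negligible noise always give $O(n^{-4}/K)$. They give a smaller order exactly when the set of sizes has doubling tending to infinity. An exact constant and a Diophantine threshold for pointwise estimation are obtained in dimension one.

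**Key Words:** design, Farey fractions, minimax risk, sumset

## 1. Introduction

Suppose that each of $K$ laboratories measures the same curve on an equally spaced grid, so that

$$y_{ij}=m\!\left(\frac{j}{n_i+1}\right)+\varepsilon_{ij},\qquad j=1,\ldots,n_i,$$

with error variance $\sigma_i^2$ in laboratory $i$. For $K=2$ this is the model of Gerard and Schucany (TR-275) with uniform design densities. They combine local linear fits, obtain a mean squared error of order $(\sum_i n_i/\sigma_i^2)^{-4/5}$, and suggest an extension to more groups. Their expansions need many points from every source in each smoothing window. With numerous or precise sources, the ideal window is narrower than any one grid spacing. We ask how much further the error can then be reduced, by any estimator and any choice of the $n_i$.

The closest statistical result is that of Cai and Yuan (2011), for $K$ random curves of Sobolev smoothness $\beta$ observed at $n$ points each. Apart from a term $1/K$ for variation between curves, they find the rate $n^{-2\beta}$ on a common grid and $(Kn)^{-2\beta/(2\beta+1)}$ on independent random designs. Regular grids of unequal sizes belong to neither case. Without noise, Krieg and Sonnleitner (2024) express the approximation error of an arbitrary design through its distance function. Hall (1970) evaluated power sums of the gaps between Farey fractions, which covers noiseless curves observed on every grid up to a given size. Pensky and Sapatinas (2011) use Diophantine approximation to choose channels in a deconvolution problem. None of these works determines the best or the worst choice of $K$ grid sizes.

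To describe the answer, let $|m''|\le1$ and let the errors be normal with common variance $\sigma^2$. Let the sizes $n_i+1$ lie among the $W\le Q/2$ largest integers up to $Q$. For $\sigma^2\le KQ$, the best choice has minimax integrated mean squared error (IMSE) of order

$$\left(\frac{\sigma^2}{KQ}\right)^{4/5}+\frac1{Q^4}\left(\frac1{K^4}+\frac1W\right).\tag{1.1}$$

Sizes drawn at random attain this order. The worst choice of $K$ distinct sizes replaces the last bracket by $1/K$. When noise is negligible, a set $A$ of sizes has this worst order exactly when its sumset $A+A$ has $O(K)$ elements. Thus consecutive or evenly spread sizes are among the poorest choices of distinct sizes.

Section 2 gives the model in general dimension and an estimator. Section 3 states the results, and Section 4 compares several designs. All proofs are in the Appendix.

## 2. Methodology

### 2.1 Background

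Source $i=1,\ldots,K$ has *size* $q_i$ and observes

$$y_{ij}=m(j/q_i)+\varepsilon_{ij},\qquad j\in\{1,\ldots,q_i-1\}^d.\tag{2.1}$$

The errors are independent $N(0,\sigma_i^2)$ with known $\sigma_i>0$. The upper bounds do not use normality. Throughout, for integers $Q$ and $W$,

$$Q-W<q_i\le Q,\qquad 1\le W\le Q/2.\tag{2.2}$$

Sizes below $Q/2$ would not help, since each such grid lies in a finer one of size at most $Q$.

Write $|x|$ for the maximum norm and $\|x\|$ for the distance in that norm to the integer lattice. Fix $\beta>0$ and put $p=\lceil\beta\rceil-1$. The class $\mathcal H$ consists of the functions on $[0,1]^d$ with $|m|\le1$ whose derivatives of order $p$ are Hölder with exponent $\beta-p$ and constant one. The minimax IMSE is

$$R=\inf_{\hat m}\sup_{m\in\mathcal H}E\int_{[0,1]^d}(\hat m-m)^2.$$

Define the total precision and the ideal bandwidth by

$$\tau=\sum_i\sigma_i^{-2},\qquad h=(\tau Q^d)^{-1/(2\beta+d)},$$

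and assume $h\le1$. The usual balance of bias and variance predicts $R\asymp h^{2\beta}$. Positive constants $c,C$ depend only on $\beta$ and $d$ unless stated otherwise.

In dimension one, the sources might share a quantile design $F^{-1}(j/q_i)$, with $F$ a smooth diffeomorphism of $[0,1]$. Passing to $m\circ F^{-1}$ shows that the orders in Theorems 1–3 are then unchanged.

### 2.2 An Estimator that Pools the Sources

For a half-open dyadic cube $I$ of side $\ell$, let $P(I)$ be the sum of the reciprocal variances of the observations in $I$. Call $I$ *sparse* if

$$P(I)\,\ell^{2\beta}\le1.$$

Fix a large integer $g=g(\beta,d)$. The *cells* of a dyadic cube $J$ are its $2^{gd}$ dyadic subcubes $g$ generations below it. Call $J$ *full* if none of its cells is sparse.

Let $\bar y_I$ be the precision-weighted mean response in $I$. Let $\lambda_I(f)$ be the same weighted mean of a function $f$ over the design points in $I$. To estimate $m(x)$, take the smallest full cube $J(x)$ containing $x$, and minimize

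$$\sum_{I\text{ a cell of }J(x)}\{\bar y_I-\lambda_I(f)\}^2$$

over polynomials $f$ of degree at most $p$. Let $\tilde m(x)$ be the value of the minimizer at $x$. Put $\tilde m(x)=0$ if no full cube contains $x$.

Lemma 1 in the Appendix shows that $\tilde m$ is minimax to within a constant for every choice of sizes and variances. It remains to find out how the risk depends on that choice.

## 3. Grid Size Selection

### 3.1 The Best Sizes

For $w\ge1$ define

$$\Psi(w)=\begin{cases}w^{-2\beta/d},&2\beta<d,\\ w^{-1}\log(2w),&2\beta=d,\\ w^{-1},&2\beta>d.\end{cases}$$

**Theorem 1**

Put $R^*=h^{2\beta}+Q^{-2\beta}\{K^{-2\beta/d}+\Psi(W)\}$.

*i)* For every choice of sizes and variances, $R\ge cR^*$. This remains true when the loss is integrated only over a fixed subcube $S$, with $c$ depending also on $S$.

*ii)* If the variances are equal and the sizes are drawn independently and uniformly from the range (2.2), then the expectation of $R$ over the sizes is at most $CR^*$.

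The first term of $R^*$ is due to noise, and the second to the limited number of design points. The third is arithmetic. Near a rational hyperplane with small coefficients all the grids are in phase, and they leave the same slabs empty. The statement about $S$ shows that this is not merely a boundary effect.

### 3.2 The Worst Sizes

Let $\nu(q)=\tau^{-1}\sum_{i:q_i=q}\sigma_i^{-2}$ be the share of precision at size $q$. The effective number of sizes is

$$D=\Big\{\sum_q\nu(q)^2\Big\}^{-1}.$$

It equals $K$ for distinct sizes with equal variances.

**Theorem 2**

*i)* If $\beta>1$ or $d\ge3$, then for every choice of sizes and variances,

$$R\le C\{h^{2\beta}+Q^{-2\beta}\Psi(D)\}.$$

*ii)* In the remaining cases the bound holds, for each $\epsilon>0$, with $\Psi(D)$ multiplied by $C_\epsilon D^\epsilon$. This factor cannot be replaced by a constant when $d=1$ and $\beta<1/2$.

Consecutive sizes with equal variances have $W=K=D$, so Theorem 1 shows that part *i)* is sharp. For sufficiently smooth functions we can identify all the sets of sizes that are equally poor. Write $A+A=\{q+q':q,q'\in A\}$.

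**Theorem 3**

Assume $2\beta>\max(d,2)$. Consider a sequence of experiments, each with a set $A$ of $K$ distinct sizes and with equal variances, in which $h^{2\beta}=o(Q^{-2\beta}/K)$. Then

*i)* $R\asymp Q^{-2\beta}/K$ if $|A+A|/K$ is bounded, and

*ii)* $R=o(Q^{-2\beta}/K)$ if $|A+A|/K\to\infty$.

Passing to subsequences shows that both conditions are also necessary.

### 3.3 Refinements in One Dimension

For a bounded second derivative, the arithmetic term has an explicit constant.

**Theorem 4**

Let $d=1$, $\beta=2$, $W\to\infty$ and $W/Q\to0$. For any number of sources and any variances,

$$R\ge\frac{\kappa+o(1)}{Q^4W},\qquad \kappa=\frac{23\,\zeta(4)}{46080\,\zeta(5)},$$

where $\zeta$ is the Riemann zeta function. Equality holds if there is one source of each of the $W$ sizes, the variances are equal, and $h^4=o(Q^{-4}/W)$.

Now let $R(t)$ be the minimax mean squared error at $t\in(0,1)$. The irrationality exponent $\mu(t)$ of an irrational $t$ is the supremum of the $s$ for which $|t-a/b|<b^{-s}$ has infinitely many rational solutions.

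**Theorem 5**

Let $d=1$ and let $Q\to\infty$ through the even integers. Take one source of each size in $(Q/2,Q]$, with equal variances such that $h=Q^{-\omega}$ for a fixed $\omega\in(1,2)$. Let $t$ be irrational.

*i)* If $\mu(t)<\omega/(\omega-1)$, then $R(t)=O(h^{2\beta})$.

*ii)* If $\mu(t)>\omega/(\omega-1)$, then $R(t)\ge Q^\epsilon h^{2\beta}$ for some $\epsilon>0$ and infinitely many $Q$.

The set of points at which $R(t)=O(h^{2\beta})$ fails has Hausdorff dimension $2(\omega-1)/\omega$.

## 4. Comparison of Designs

Table 1 collects the consequences of Theorems 1 and 3 for curves with bounded second derivative.

**Table 1.** Order of $R$ for $d=1$, $\beta=2$ and equal, negligible variances

| Sizes of the $K$ sources | $R$ |
|---|---|
| All equal | $Q^{-4}$ |
| Distinct, in arithmetic progression | $Q^{-4}K^{-1}$ |
| Random or best, in a range of width $W$ | $Q^{-4}(K^{-4}+W^{-1})$ |
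| Random or best, in $(Q/2,Q]$ | $(KQ)^{-4}+Q^{-5}$ |

About $Q^{1/4}$ random sizes reach the floor $Q^{-5}$, whereas an arithmetic progression needs order $Q$ sizes. With unit variances, the predicted rate $(KQ)^{-4/5}$ holds for equal sizes up to $K\asymp Q^4$. By (1.1), the best sizes extend it to $K\asymp Q^{21/4}$ and no further.

Averaging separate fits can lose this gain. Let $m(x)=x^2/2$, and suppose each source uses a linear smoother whose weights at every $t\in[1/4,3/4]$ are nonnegative and reproduce straight lines. Its bias is

$$\tfrac12\sum_jw_{ij}(t)(j/q_i-t)^2\ge\frac{\|q_it\|^2}{2Q^2},$$

whose integral over that interval is at least $cQ^{-2}$. By the Cauchy–Schwarz inequality, every convex combination with coefficients free of $t$ has IMSE at least $cQ^{-4}$. This includes the coefficients proportional to $n_i/\sigma_i^2$ used by Gerard and Schucany.

## 5. Conclusions

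Unequal grid sizes can improve on a common grid by a power of $Q$. Theorem 1 gives the limit of that improvement, and Theorems 2 and 3 describe how much of it is guaranteed. The exact worst order for $d\le2$ and $\beta\le1$ remains open within the factor $D^\epsilon$.

The gain concerns integrated error over Hölder classes. There is none in the supremum norm, because empty cubes of side comparable to $1/Q$ always remain. Adaptation to unknown smoothness or variances has not been considered, nor have sources with different design distributions or independently shifted grids.

## 6. Appendix

Three lemmas precede the proofs of the theorems. The first is a noisy counterpart of the result of Krieg and Sonnleitner (2024), and it uses a design-dependent balance of bias and variance as in Gaïffas (2005). The second is a standard kind of trigonometric minorant. The third is a counting form of Khintchine's transference principle; see Cassels (1957).

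Sums over $\ell$ run through $1,1/2,1/4,\ldots$, and $v(\ell)$ denotes the total volume of the sparse cubes of side $\ell$.

**Lemma 1**

*i)* $R\asymp\sum_\ell\ell^{2\beta}v(\ell)$, and $\tilde m$ attains this order. The lower bound also holds for loss on a dyadic cube $S$ if only sparse cubes within $S$ are counted.

*ii)* If $x$ lies in a full cube of side $\ell_0$, the mean squared error of $\tilde m(x)$ is at most $C\ell_0^{2\beta}$. Its integral over all such $x$ is at most $C\sum_{\ell\le\ell_0}\ell^{2\beta}v(\ell)$.

*Proof.* Subcubes of sparse cubes are sparse, and so are all sufficiently small cubes. The maximal sparse cubes within $S$ therefore form a finite partition of $S$. By a geometric series, the sum in *i)* is comparable to $\sum_I\ell(I)^{2\beta+d}$ over this partition.

On each such $I$ place a rescaled copy of a fixed smooth bump, supported inside $I$, with height $c\ell(I)^\beta$. For small $c$, every signed sum of these bumps belongs to $\mathcal H$. Changing the sign on $I$ gives Kullback–Leibler divergence at most $2c^2P(I)\ell(I)^{2\beta}\le2c^2$. Average the risk over the signs and apply the two-point bound on each cube, as in Assouad's lemma (Tsybakov, 2009). This proves the lower bound.

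For the upper bound, choose $g$ so that every polynomial $f$ of degree at most $p$ oscillates by at most $\frac12\sup_J|f|$ on each cell of $J$. This is possible by scaling and equivalence of norms. If $J$ is full, its cells contain data, and so $\sup_J|f|\le2\max_I|\lambda_I(f)|$. Let $\hat f$ be the fit and $f_0$ a Taylor polynomial of $m$ on $J$. Since least squares is a projection,

$$E\sup_J|\hat f-f_0|^2\le4\sum_IE\{\bar y_I-\lambda_I(f_0)\}^2\le C\ell(J)^{2\beta}.$$

Here we used $\operatorname{Var}\bar y_I=1/P(I)<\ell(I)^{2\beta}$ and $\sup_J|m-f_0|\le C\ell(J)^\beta$. This gives the pointwise bound.

If $J(x)$ has side $\ell$, its child containing $x$ is not full, and so has a sparse cell. The set of these $x$ therefore has volume at most $2^{gd}v(2^{-g-1}\ell)$, which proves *ii)*. If some $x$ lies in no full cube, the unit cube is not full and $v(2^{-g})\ge2^{-gd}$. The error at such points is at most one, so *i)* follows. ∥

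**Lemma 2**

There is $C_0\ge1$ with the following property. For $0<\eta\le1/2$ there is a real trigonometric polynomial $\psi$, with frequencies $|k|\le C_0/\eta$, such that

$$\hat\psi(0)=1,\qquad|\hat\psi(k)|\le C_0,\qquad\psi(x)\le C_0\eta^{-d}\,1\{\|x\|<\eta\}.$$

*Proof.* Take a nonzero real Schwartz function $u$ with compactly supported Fourier transform. After dilating and rescaling $u$, the function $f(x)=(1-\sum_sx_s^2)u(x)^2$ has integral one. It is nonpositive outside the open Euclidean unit ball, and $\hat f$ has compact support. Put $\psi(x)=\eta^{-d}\sum_{j\in\mathbb Z^d}f((x+j)/\eta)$. At most one term is positive, and $\hat\psi(k)=\hat f(\eta k)$. ∥

Consequently, for any distribution $\nu$ of sizes,

$$\nu\{q:\|qx\|<\eta\}\ge C_0^{-1}\eta^d\{1+\Delta_\nu(x)\},\tag{6.1}$$

where

$$\Delta_\nu(x)=\sum_{k\ne0}\hat\psi(k)\sum_q\nu(q)e^{2\pi iqk\cdot x}.$$

**Lemma 3**

Let $\nu$ be uniform on the range (2.2), and let $0<\eta\le1/2$. There is a constant $C_1$ such that $\nu\{q:\|qx\|<\eta\}\ge c\eta^d$ whenever

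$$\|k\cdot x\|\ge C_1/W\quad\text{for all }k\in\mathbb Z^d\text{ with }0<|k|\le C_1/\eta.\tag{6.2}$$

The set of $x\in[0,1]^d$ violating (6.2) has volume at most $C\eta^{-d}/W$.

*Proof.* Let $\nu'$ be the law of $Q-Z-Z'$, where $Z,Z'$ are independent and uniform on $\{0,\ldots,\lceil W/2\rceil-1\}$. Then $\nu'\le2\nu$ and

$$\Big|\sum_q\nu'(q)e^{2\pi iq\theta}\Big|\le(W\|\theta\|)^{-2}.$$

If $C_1\ge2C_0$, condition (6.2) makes the numbers $k\cdot x$, $|k|\le C_0/\eta$, mutually $C_1/W$-separated modulo one. Thus $|\Delta_{\nu'}(x)|\le2C_0\sum_{j\ge1}(jC_1)^{-2}\le1/2$ for large $C_1$, and (6.1) applies to $\nu'$. The last statement is a union bound, since $k\cdot x$ is uniform modulo one when $k\ne0$. ∥

We next connect these lemmas with the design. Let $I$ be a dyadic cube of side $\ell$.

If $\ell>4/Q$, every source has at least $(Q\ell/4)^d$ points in $I$, so $P(I)\ge\tau(Q\ell/4)^d$.

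If $\ell\le4/Q$, we always put $\eta=Q\ell/8$ and write $I'$ for the concentric cube of side $\ell/2$. When $x\in I'$ and $\|qx\|<\eta$, grid $q$ has a point at distance less than $\ell/4$ from $x$, and this point is interior to $I$. Hence

$$P(I)\ge\tau\,\nu\{q:\|qx\|<\eta\}\quad\text{for every }x\in I'.\tag{6.3}$$

Since $\tau Q^d\ell^{2\beta+d}=(\ell/h)^{2\beta+d}$, a cube with $P(I)\ge c\tau(Q\ell)^d$ is not sparse once $\ell\ge C_2h$, for a large constant $C_2$. Smaller sides contribute $O(h^{2\beta})$ to the sum in Lemma 1. For upper bounds it is therefore enough to treat the *intermediate* sides $C_2h\le\ell\le4/Q$. We shall use the geometric sum

$$\sum_{\ell\le4/Q}\ell^{2\beta}\min\{1,(Q\ell)^{-d}/w\}\le CQ^{-2\beta}\Psi(w),\qquad w\ge1.\tag{6.4}$$

### Proof of Theorem 1

*i)* We may take $S$ dyadic, of side $1/M$. The nonsparse cubes of side $\ell$ have total volume at most $(\ell/h)^{2\beta+d}$. For $\ell$ a small multiple of $h$, at least half of $S$ is therefore covered by sparse cubes. Lemma 1 gives the term $h^{2\beta}$.

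For the other terms, let $X=\bigcup_iq_i^{-1}\mathbb Z^d$, and let $\rho(x)=\min_i\|q_ix\|/q_i$ be the distance to $X$. A cube containing $x$ with side less than $\rho(x)$ is empty, hence sparse. Also $\rho(x)\ge\rho(Mx)/M$, because $MX\subset X$. By Lemma 1 and periodicity, the risk on $S$ is at least

$$c\int_S\rho^{2\beta}\ge c'\int_{[0,1]^d}\rho^{2\beta}.\tag{6.5}$$

If $X$ has $N$ points modulo $\mathbb Z^d$, then $\rho\ge N^{-1/d}/4$ on at least half of the unit cube. So (6.5) is at least $cN^{-2\beta/d}$, and $N\le KQ^d$ gives the second term.

For the third term put

$$Y=\bigcup_{0\le l\le Q/(16W)}\left[\frac{l+1/4}{Q},\frac{l+1/2}{Q}\right],$$

with $l$ an integer. Then $Y\subset(0,1/W)$, and its length satisfies $|Y|\ge1/(64W)$. If $u=(l+z)/Q\in Y$ and $q$ satisfies (2.2), then

$$qu-l=\frac{zq}{Q}-\frac{l(Q-q)}{Q}\in\left[\frac1{16},\frac12\right].$$

Let $H$ be an integer with $1\le H\le W^{1/d}$. Let $V_H$ be the set of $x\in[0,1]^d$ such that $k\cdot x\in Y$ modulo one for some $0<|k|\le H$. On $V_H$ we have $1/16\le\|k\cdot qx\|\le dH\|qx\|$ for every size $q$. Hence $\rho\ge1/(16dHQ)$ there. We claim that

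$$|V_H|\ge cH^d/W.\tag{6.6}$$

For $d=1$, $V_H$ contains the sets $(a+Y)/b$ with $0\le a<b\le H$ and $\gcd(a,b)=1$. They are disjoint, because any other fraction with denominator at most $H$ is at least $1/(bW)$ from $a/b$. Their total length is $|Y|\sum_{b\le H}\varphi(b)/b\ge cH/W$, where $\varphi$ is Euler's function.

For $d\ge2$, use the primitive vectors in $\{1,\ldots,H\}^d$. There are at least $cH^d$ of them, and no two are parallel. For uniform $x$, the variables $k\cdot x$ modulo one are thus uniform and pairwise independent. The number that fall in $Y$ has mean $\lambda\ge cH^d/W$ and second moment at most $\lambda+\lambda^2$. It is positive with probability at least $\lambda/(1+\lambda)$, which proves (6.6).

Summing over the powers of two $H\le W^{1/d}$ now gives

$$\int\rho^{2\beta}\ge c\sum_H(HQ)^{-2\beta}H^d/W\ge cQ^{-2\beta}\Psi(W).$$

*ii)* Fix an intermediate side $\ell$. By Lemma 3, the cubes $I$ for which (6.2) fails throughout $I'$ have total volume at most $C(Q\ell)^{-d}/W$.

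For any other cube, choose $x\in I'$ satisfying (6.2). The number of sources with $\|q_ix\|<\eta$ is binomial with mean at least $cK\eta^d$. By Chernoff's inequality, it is at least half its mean except with probability $\exp(-cK\eta^d)$. When it is, (6.3) shows that $I$ is not sparse. Therefore

$$Ev(\ell)\le C\min\{1,(Q\ell)^{-d}/W\}+\exp\{-cK(Q\ell)^d\}.$$

Multiply by $\ell^{2\beta}$ and sum. The first term is covered by (6.4), and the second gives $C(KQ^d)^{-2\beta/d}$. ∥

### Proof of Theorem 2

We use the second moment method for dilated sequences; compare Konyagin, Ruzsa and Schlag (2000).

*i)* If $I$ is sparse with intermediate side, (6.1) and (6.3) force $\Delta_\nu\le-1/2$ on $I'$. Thus $v(\ell)\le C\int\Delta_\nu^2$.

Put $H=C_0/\eta$. Write $q/q'=a/b$ in lowest terms and let $s=\max(a,b)$. The equation $qk=q'k'$ means that $k=bz$ and $k'=az$ for an integer vector $z$. It has at most $(3H/s)^d$ solutions with $0<|k|,|k'|\le H$, and none if $s>H$. By orthogonality,

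$$\int\Delta_\nu^2\le CH^d\sum_{q,q'}\nu(q)\nu(q')\,s^{-d}\,1\{s\le H\}.\tag{6.7}$$

For each ratio $a/b$, the Cauchy–Schwarz inequality gives $\sum_q\nu(q)\nu(qb/a)\le1/D$. At most $2s$ ratios have a given $s$. Hence

$$v(\ell)\le\frac{CH^d}{D}\sum_{s\le H}s^{1-d}\le\frac CD\begin{cases}H^d,&d\ge3,\\H^2\log(2H),&d\le2.\end{cases}\tag{6.8}$$

Recall that $H\asymp1/(Q\ell)$. For $d\ge3$, apply (6.4). For $d\le2$ and $\beta>1$, the sum of $\ell^{2\beta}v(\ell)$ over intermediate sides is at most $CQ^{-2\beta}/D$, as required.

*ii)* Dyer and Harman (1986) proved a bound which implies, for every finite set $A$ of positive integers and $0<\epsilon<1$,

$$\sum_{q,q'\in A}\frac{\gcd(q,q')}{\sqrt{qq'}}\le C_\epsilon|A|^{1+\epsilon}.$$

In (6.7) we have $s^{-d}\le\gcd(q,q')/\sqrt{qq'}$. Let $A_j=\{q:2^{-j-1}<\nu(q)\le2^{-j}\}$, so that $|A_j|\le\min(2^{j+1},4^{j+1}/D)$. Apply (6.7) to the restriction of $\nu$ to each $A_j$. The triangle inequality gives

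$$\Big(\int\Delta_\nu^2\Big)^{1/2}\le C_\epsilon H^{d/2}\sum_{j\ge0}2^{-j}|A_j|^{(1+\epsilon)/2}\le C_\epsilon H^{d/2}D^{-(1-\epsilon)/2},$$

where the sum is split at $2^j=D$. Now use (6.4) with $w=D^{1-\epsilon}$.

For the last assertion, let $M=(2K)!$ and take the sizes $M/j$ for $K\le j<2K$, with $Q=M/K$ and $W=Q/2$. Modulo one, $X$ has $KQ\delta_K$ points, where $\delta_K$ is the density of the integers with a divisor in $[K,2K)$. Erdős (1935) proved that $\delta_K\to0$. By the count following (6.5), $R\ge c(KQ\delta_K)^{-2\beta}$. For equal and sufficiently small variances, this exceeds the bound in *i)* by an unbounded factor. ∥

### Proof of Theorem 3

We use three results on finite sets of integers, all found in Tao and Vu (2006).

- *Freiman.* If $|A+A|\le M|A|$, then $A\subset\{a_0+\sum_{s=1}^rj_sa_s:0\le j_s<L_s\}$ for some integers $a_s$ and $L_s$, with $r\le C(M)$ and $\prod L_s\le C(M)|A|$.
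- *Balog–Szemerédi–Gowers.* If $q_1+q_2=q_3+q_4$ has at least $|A|^3/M$ solutions in $A$, then some $A_0\subset A$ has $|A_0|\ge|A|/C(M)$ and $|A_0+A_0|\le C(M)|A_0|$.
- *Plünnecke–Ruzsa.* If $|A_0+A_0|\le M|A_0|$, then the $r$-fold sumset of $A_0-A_0$ has at most $M^{2r}|A_0|$ elements.

Sets on which every $\|qx\|$ is large also occur in the lonely runner problem, where Tao (2018) studies them by means of generalized progressions.

*i)* The upper bound is Theorem 2. For the lower bound, apply Freiman's theorem and put $L_0=1$. Divide coordinate $s$ of the $(r+1)$-torus into $8(r+1)L_s$ equal arcs. Under the map $u\mapsto(a_0u,\ldots,a_ru)$, one of the resulting boxes has a preimage of length at least $c/K$, where $c$ depends on the bound for $|A+A|/K$.

Subtracting one point of this preimage from all the others gives a set on which $\|qu\|\le1/8$ for every $q\in A$. Translate it by $1/(2Q)$. Since $q/(2Q)\in(1/4,1/2]$, we have $\|qu\|\ge1/8$ on the translate. So $\rho(x)\ge1/(8Q)$ whenever the first coordinate of $x$ lies there, and (6.5) gives the result.

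*ii)* Suppose that $R\ge c_*Q^{-2\beta}/K$ along a subsequence. We show that $|A+A|=O(K)$ along it. Constants may now depend on $c_*$.

The assumption on $h$ gives $Qh\to0$. It also shows that the common variance satisfies

$$\sigma^2=Kh^{2\beta}(Qh)^d=o(Q^{-2\beta}).\tag{6.9}$$

By (6.8) and $2\beta>\max(d,2)$, the sides $\ell<\eta_0/Q$ contribute an arbitrarily small multiple of $Q^{-2\beta}/K$ to the sum in Lemma 1, if $\eta_0$ is small enough. Some $\ell\in[\eta_0/Q,4/Q]$ must therefore have $v(\ell)\ge c/K$. By (6.9), sparse cubes of that side are eventually empty.

Let $V$ be the union of the corresponding cubes $I'$. Then $|V|\ge c/K$, and (6.3) gives $\|qx\|\ge\eta\ge\eta_0/8$ for all $x\in V$ and $q\in A$. Put $\chi=1-\psi$. This trigonometric polynomial has no constant term, its degree and coefficients are bounded, and

$$\chi(qx)\ge1\qquad(x\in V,\ q\in A).\tag{6.10}$$

First we find a large structured subset of $A$. Let $N_4$ be the number of solutions of $q_1+q_2=q_3+q_4$ in $A$. For $k\ne0$, the function $\sum_{q\in A}e^{2\pi iqk\cdot x}$ has $L^4$ norm $N_4^{1/4}$. Therefore

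$$K^4|V|\le\int\Big\{\sum_{q\in A}\chi(qx)\Big\}^4dx\le CN_4.$$

The Balog–Szemerédi–Gowers theorem supplies $A_0\subset A$ with $|A_0|\ge cK$ and $|A_0+A_0|\le CK$.

Next we show that $A_0$ controls every element of $A$. By (6.10), the average of $\chi(qx)\chi(q'x)$ over $V$ is at least one for all $q,q'\in A$. Expanding the product, we find nonzero bounded integer vectors $k,k'$ such that $qk+q'k'$ belongs to

$$\Gamma=\Big\{\xi\in\mathbb Z^d:\Big|\int_Ve^{2\pi i\xi\cdot x}dx\Big|\ge\delta|V|\Big\},\qquad\delta=\Big(\sum_k|\hat\chi(k)|\Big)^{-2}.$$

Parseval's identity gives $|\Gamma|\le\delta^{-2}/|V|\le CK$.

There are boundedly many pairs $(k,k')$. To each $q'\in A$ we can thus assign a pair for which

$$\Gamma(q')=\Gamma\cap\{qk+q'k':q\in A_0\}$$

has at least $cK$ elements. Among the $q'$ assigned a given pair, choose a maximal family whose sets $\Gamma(q')$ are disjoint. It has at most $C$ members. For every $q'$ assigned that pair, $\Gamma(q')$ meets $\Gamma(q'')$ for some member $q''$. Hence $(q'-q'')k'\in(A_0-A_0)k$.

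Reading a nonzero coordinate of $k'$, we conclude that $A$ is covered by boundedly many translates of dilates $\lambda\cdot(A_0-A_0)$. Each $\lambda$ is rational with bounded numerator and denominator. After clearing denominators, the sum of any two such dilates lies in an $r$-fold sumset of $A_0-A_0$ with $r$ bounded. The Plünnecke–Ruzsa inequality now gives $|A+A|\le CK$. ∥

### Proof of Theorem 4

Put $Q_0=Q-W+1$ and fix a large integer $B$. Around each reduced fraction $a/b\in[0,1]$ with $b\le B$, take the *arc* of points of $[0,1]$ within $(C_1+2)/W$ of it. The arcs are eventually disjoint. In this proof, $O$ and $o$ terms may depend on $B$, but constants $C$ do not.

We describe the right side of an arc, the left being symmetric. A design point $j/q\ge a/b$ equals $a/b+l/(bq)$ with $l=bj-aq\ge0$. It thus lies in the *cluster*

$$T_l=\frac ab+\left[\frac l{bQ},\frac l{bQ_0}\right].$$

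For $0\le l<Q_0/(W-1)$, the clusters $T_l$ and $T_{l+1}$ are separated by an empty *gap* $G_l$. It lies within the arc and has length

$$|G_l|=\frac1{bQ}\left\{1-\frac{l(W-1)}{Q_0}\right\}.$$

For larger $l$, consecutive clusters meet. There are $2\varphi(b)$ sides of arcs with denominator $b$. As $Q/W\to\infty$, a Riemann sum gives

$$\sum_G|G|^5=\frac{1+o(1)}{3Q^4W}\sum_{b\le B}\frac{\varphi(b)}{b^5}.\tag{6.11}$$

The last sum tends to $\zeta(4)/\zeta(5)$ as $B\to\infty$.

Within a gap we use a perfect spline, as in the optimal recovery theory of Micchelli, Rivlin and Winograd (1976). Define

$$U(z)=\begin{cases}z^2/2,&0\le z\le1/4,\\1/16-(z-1/2)^2/2,&1/4\le z\le3/4,\\(1-z)^2/2,&3/4\le z\le1.\end{cases}$$

Then $U$ and $U'$ vanish at both ends, $U'$ is Lipschitz with constant one, and $\int_0^1U^2=23/15360$.

*Lower bound.* Let $m_0(x)=|G|^2U((x-u)/|G|)$ on each gap $G=(u,u')$, and let $m_0=0$ elsewhere. Both $m_0$ and $-m_0$ belong to $\mathcal H$ and vanish on the design. Hence $R\ge\int m_0^2=(23/15360)\sum_G|G|^5$. Use (6.11) and let $B\to\infty$.

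*Upper bound off the arcs.* As in (6.9), $\sigma=o(Q^{-2})$. Intervals of length comparable to $1/Q$ are therefore eventually sparse only if empty. In particular, by Lemma 1, $\tilde m$ has mean squared error $O(Q^{-4})$ throughout $[0,1)$.

Choose $\ell$ with $C_1/B\le\eta<2C_1/B$. If $x$ is outside the arcs, (6.2) holds throughout the dyadic interval of length $2^g\ell=o(1/W)$ containing $x$. That interval is full, by Lemma 3 and (6.3). The same two facts give $v(\ell')\le C/(Q\ell'W)$ for every intermediate side $\ell'$. By Lemma 1 *ii)*, the IMSE of $\tilde m$ outside the arcs is at most

$$Ch^4+CB^{-3}Q^{-4}/W.$$

*Upper bound on the clusters.* A cluster $T_l$, $l\ge1$, that meets its arc has $l=O(Q/W)$. It contains the design points $a/b+l/(bq)$ for all sizes $q$ in one residue class modulo $b$. Each of its points is thus within $l/Q_0^2=O(1/(QW))$ of the design.

Let $\bar m$ interpolate linearly between the mean responses at successive design points, which are at most $1/Q$ apart. On these clusters its root mean squared error is at most

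$$\sigma+O(Q^{-2}/W)\le\delta^2Q^{-2}$$

for a suitable sequence $\delta\to0$. The arcs have total length $O(1/W)$, so using $\bar m$ on the clusters costs $o(Q^{-4}/W)$.

*Upper bound on the gaps.* Suppose first that the tangent lines of $m$ at the ends of $G=(u,u')$ were known. Use them on the outer quarters of $G$, and join them linearly across the middle half. Write $z=(x-u)/|G|$. On the outer quarters the error is at most $|G|^2U(z)$, by Taylor's theorem. On the middle half it is at most

$$|G|^2\left\{\tfrac1{32}+\tfrac12\left(z-\tfrac14\right)\left(\tfrac34-z\right)\right\}=|G|^2U(z).$$

If both adjoining clusters have length at least $\delta/Q$, replace the tangent at $u$ by the secant of $\bar m$ through $u-\delta/Q$ and $u$, and do likewise at $u'$. This changes the estimate on $G$ by $O(\delta Q^{-2})$ in root mean square. The gap then costs $(23/15360)|G|^5+o(Q^{-5})$, and there are $O(Q/W)$ gaps.

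The remaining gaps have $l<\delta bQ_0/(W-1)$, so there are $o(Q/W)$ of them. Using $\tilde m$ on them costs $O(Q^{-5})$ each. Add the contributions, use (6.11), and let $B\to\infty$. ∥

### Proof of Theorem 5

*i)* Choose $s$ with $\mu(t)<s<\omega/(\omega-1)$, so that $(s-1)(\omega-1)<1$. Then $\|kt\|\ge c_tk^{1-s}$ for all $k\ge1$. Take a dyadic $\ell\in[C_2h,2C_2h)$, and let $J$ be the dyadic interval of length $2^g\ell$ containing $t$. Here $\eta\asymp Q^{1-\omega}$. For $x\in J$, $1\le k\le C_1/\eta$ and large $Q$,

$$\|kx\|\ge c_t'Q^{-(s-1)(\omega-1)}-C/Q\ge C_1/W.$$

Lemma 3 and (6.3) show that $J$ is full, and Lemma 1 *ii)* applies.

*ii)* Choose $s$ with $\omega/(\omega-1)<s<\mu(t)$. Infinitely many fractions satisfy $\delta=|t-a/b|<b^{-s}$. For each one with $b$ large, take an even $Q$ between $1/(4b\delta)$ and $1/(2b\delta)$. These $Q$ tend to infinity.

Every design point other than $a/b$ is at least $1/(bQ)\ge2\delta$ from $a/b$. So no design point is closer to $t$ than $\delta$. A bump of height $c\delta^\beta$ at $t$ is then indistinguishable from its negative, and $R(t)\ge c\delta^{2\beta}$. Since $b<\delta^{-1/s}$, we have $\delta\ge(4Q)^{-s/(s-1)}$. As $s/(s-1)<\omega$, the claim follows.

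Finally, the Jarník–Besicovitch theorem states that $\{t:\mu(t)\ge s\}$ has Hausdorff dimension $2/s$ for $s\ge2$; see Bugeaud (2004). The rationals have dimension zero, so *i)* and *ii)* give the stated dimension. ∥

## References

Bugeaud, Y. (2004), *Approximation by Algebraic Numbers*, Cambridge: Cambridge University Press.

Cai, T.T. and Yuan, M. (2011), Optimal Estimation of the Mean Function Based on Discretely Sampled Functional Data: Phase Transition, *The Annals of Statistics 39*, 2330-2355.

Cassels, J.W.S. (1957), *An Introduction to Diophantine Approximation*, Cambridge: Cambridge University Press.

Dyer, T. and Harman, G. (1986), Sums Involving Common Divisors, *Journal of the London Mathematical Society (2) 34*, 1-11.

Erdős, P. (1935), Note on Sequences of Integers No One of Which is Divisible by Any Other, *Journal of the London Mathematical Society 10*, 126-128.

Gaïffas, S. (2005), Convergence Rates for Pointwise Curve Estimation with a Degenerate Design, *Mathematical Methods of Statistics 14*, 1-27.

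Gerard, P.D. and Schucany, W.R. (TR-275), *Nonparametric Regression from Independent Sources*, Technical Report SMU/DS/TR-275, Southern Methodist University.

Hall, R.R. (1970), A Note on Farey Series, *Journal of the London Mathematical Society (2) 2*, 139-148.

Konyagin, S.V., Ruzsa, I.Z., and Schlag, W. (2000), On Uniformly Distributed Dilates of Finite Integer Sequences, *Journal of Number Theory 82*, 165-187.

Krieg, D. and Sonnleitner, M. (2024), Random Points are Optimal for the Approximation of Sobolev Functions, *IMA Journal of Numerical Analysis 44*, 1346-1371.

Micchelli, C.A., Rivlin, T.J., and Winograd, S. (1976), The Optimal Recovery of Smooth Functions, *Numerische Mathematik 26*, 191-200.

Pensky, M. and Sapatinas, T. (2011), Multichannel Boxcar Deconvolution with Growing Number of Channels, arXiv:1102.2298.

Tao, T. (2018), Some Remarks on the Lonely Runner Conjecture, *Contributions to Discrete Mathematics 13*(2), 1-31.

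Tao, T. and Vu, V.H. (2006), *Additive Combinatorics*, Cambridge: Cambridge University Press.

Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.
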